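\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\DL}{\mathcal{DL}_{\D}^{4,\!\times}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\Ea}{\exists^{\mathsf{a}}}
\newcommand{\Aa}{\forall^{\mathsf{a}}}
\newcommand{\Ed}{\exists^{\mathsf{d}}}
\newcommand{\Ad}{\forall^{\mathsf{d}}}
\newcommand{\fun}{\mathsf{Fun}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\entry}{\mathrm{at}}

\title{First-Order Query Answering for $\DL$:\\ the Decidable Quantifier Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study first-order queries over knowledge bases of the description logic $\DL$, for which Cantone, Nicolosi-Asmundo, and Santamaria proved that quantifier-free conjunctive queries can be answered effectively. We allow quantifiers over individuals and over data values, and we classify all quantifier prefixes: query answering is decidable exactly when the prefix avoids four patterns of length at most four. The result holds for every data type map with a constant for which cardinality bounds on data ranges are decidable. The latter condition is necessary even without quantifiers.

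The decidable prefixes form three classes. Two of them are NEXPTIME-complete under a polynomial-time assumption on the data types. The third is decidable but not primitive recursive.
\end{abstract}

\section{Introduction}

Decidable fragments of set theory have given rise to description logics in which roles can be combined far more freely than in OWL~2. In \cite{RR2015}, the consistency problem for the logic $\mathcal{DL}_{\D}^{4}$ was decided by a translation into the four-level fragment $\mathsf{4LQS^R}$ of \cite{CanNic2013}, and was shown NP-complete under syntactic restrictions. In \cite{CQA}, Cantone, Nicolosi-Asmundo, and Santamaria added concept products and Boolean operations on concrete roles. The resulting logic, $\DL$, combines these constructs with nominals, data types, upper cardinality bounds, and role chains free of any regularity condition. The main theorem of \cite{CQA} states that its \emph{Conjunctive Query Answering} (CQA) problem is decidable. The accompanying KE-tableau procedure takes doubly exponential time, or exponential time in the absence of chains and cardinality restrictions. The theorem was extended in \cite{HOCQA} to queries with concept and role variables (HOCQA), and the procedure was refined and implemented in \cite{Optimized,Improved}. In these works a query is a conjunction of literals, and a solution is a replacement of all its variables by names that makes it consistent with the knowledge base. Such a query cannot quantify over unnamed individuals or data values.

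In this paper we determine the quantifier prefixes to which the theorem of \cite{CQA} extends. Write $\Aa,\Ea$ for quantifiers over individuals and $\Ad,\Ed$ for quantifiers over data values. We prove that first-order query answering is decidable precisely for the prefixes containing none of
\[
\Aa\Ea,\qquad \Ad\Ea\Aa\Ed,\qquad \Ad\Ea\Ed\Aa,\qquad \Ad\Ed\Ea\Aa
\]
as a subsequence (Theorem~\ref{thm:main}). Exchanging $\forall$ and $\exists$ gives the classification for certain answers. Knowledge bases are unrestricted, and data types keep their fixed, possibly infinite, value spaces. We assume only that there is a data constant and that one can decide whether a data range has at most $n$ values. The second assumption is already necessary for CQA.

The decidable prefixes fall into three classes. Two are NEXPTIME-complete for \emph{tame} data type maps, such as integers and rationals with interval facets. The third, which allows arbitrary alternation of $\Ad$, $\Ed$, and $\Ea$, is not primitive recursive (Theorem~\ref{thm:complexity}). Its decidability is the main technical step of the paper. For tame maps we also obtain, as a by-product, that CQA and HOCQA are NP-complete and that certain answers to ordinary conjunctive queries are $\Pi_2^p$-complete (Proposition~\ref{prop:low}).

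The form of our classification is taken from the classical decision problem \cite{BGG}. The closest decidable classes known to us are the many-sorted extensions of the Bernays--Sch\"onfinkel--Ramsey class in \cite{ARS,NDFK}. They rest on the finite model property, which fails here: over an infinite data type, the axiom $\fun(T)$ and the query $\Ad u\,\Ea x\,T(x,u)$ force infinitely many individuals. For our second class we use the stretching of indiscernibles due to Ramsey \cite{Ramsey} and to Ehrenfeucht and Mostowski \cite{EM}; see also \cite{Ressayre}. For the third we use algebraic closure and a lemma of Neumann \cite{Neumann}. The NP and $\Pi_2^p$ bounds parallel those of Gaggl, Rudolph, and Schweizer \cite{GRS} for a finite domain given in the input, and our use of sparse integer solutions to reach them follows Kuncak and Rinard \cite{KR}.

\section{Preliminaries}

\subsection{The logic $\DL$}

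We recall the logic of \cite{CQA}, whose data types come from \cite{MH}. A \emph{data type map} $\D$ provides finitely many data types $d$ with nonempty, pairwise disjoint value spaces $d^\D$. Each data type $d$ has facets $f$ and constants $e$, with $f^\D\subseteq d^\D$ and $e^\D\in d^\D$. Throughout the paper $\D$ is fixed and has at least one constant. We put $\Delta_0=\bigcup_d d^\D$.

Let $a$, $A$, $S$, and $T$ range over names of individuals, concepts, abstract roles, and concrete roles. The four kinds of terms are
\begin{align*}
t &::= d \mid f \mid \{e\} \mid \neg t \mid t\sqcap t \mid t\sqcup t,\\
C &::= A \mid \top \mid \bot \mid \{a\} \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists R.\mathit{Self} \mid \exists R.\{a\} \mid \exists P.\{e\},\\
R &::= S \mid U \mid R^- \mid \neg R \mid R\sqcap R \mid R\sqcup R \mid R_{C|} \mid R_{|C} \mid R_{C|C} \mid id(C) \mid C\times C,\\
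P &::= T \mid \neg P \mid P\sqcap P \mid P\sqcup P \mid P_{C|} \mid P_{|t} \mid P_{C|t}.
\end{align*}
The enumerations and facet expressions of \cite{CQA} abbreviate terms $t$. A \emph{knowledge base} $\KB$ is a finite set of statements of the following forms, with numbers in binary:
\begin{itemize}
\item[-] inclusions and equivalences between two terms of the same kind, and chain axioms $R_1\ldots R_n\sqsubseteq R$;
\item[-] symmetry, asymmetry, reflexivity, irreflexivity, and transitivity of abstract roles, and disjointness and functionality ($\fun$) of roles of either kind;
\item[-] $C\sqsubseteq\forall R.C'$, \ $\exists R.C'\sqsubseteq C$, \ $C\sqsubseteq{\leq_n}R.C'$, \ ${\geq_{n+1}}R.C'\sqsubseteq C$, and the same four forms with $P.t$ in place of $R.C'$;
\item[-] assertions $a:C$, \ $(a,b):R$, \ $a=b$, \ $a\neq b$, \ $e:t$, \ $(a,e):P$.
\end{itemize}

An interpretation has a nonempty set $\Delta^\I$ of \emph{individuals} and a disjoint set $\Delta_\D$ of \emph{(data) values}. As in \cite{CQA}, $\Delta_\D$ may be any superset of $\Delta_0$. Concepts, abstract roles, and concrete roles denote subsets of $\Delta^\I$, $\Delta^\I\times\Delta^\I$, and $\Delta^\I\times\Delta_\D$, while data types, facets, and constants have the meaning given by $\D$. The role $U$ is universal, $id(C)$ is the identity on $C$, and subscripts restrict the domain or range of a role. The concepts $\exists R.\mathit{Self}$, $\exists R.\{a\}$, and $\exists P.\{e\}$ hold of $x$ when $R(x,x)$, $R(x,a)$, and $P(x,e)$ do. The remaining constructs have their usual meaning. A \emph{model} is an interpretation satisfying the statements at hand.

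\subsection{Representation in two-sorted logic}

We regard interpretations as two-sorted structures with equality. Each term is then a quantifier-free formula of linear size.

\begin{lemma}\label{lem:nf}
Every statement is equivalent to a sentence of one of two kinds:
\begin{itemize}
\item[(A)] a universal sentence without data variables;
\item[(B)] $\Aa x\;|\{u:\beta(x,u)\}|\leq n$, where $u$ is a data variable and $\beta$ is quantifier-free with no variables other than $x$ and $u$.
\end{itemize}
In particular, it is equivalent to a universal sentence with at most exponentially many variables. Its truth in a finite structure can be tested in polynomial time.
\end{lemma}

\begin{proof}
Assertions and statements about concepts and abstract roles are of kind (A). For $C\sqsubseteq{\leq_n}P.t$ take $\beta=C(x)\wedge P(x,u)\wedge t(u)$. The other three forms involving $P.t$ reduce to this one by negating $C$ or $t$, and $\fun(P)$ has $\beta=P(x,u)$ and $n=1$. Inclusion, equivalence, and disjointness of concrete roles or data type terms are of kind (B) with $n=0$, because $\Delta^\I\neq\emptyset$. A cardinality bound $n$ can be written universally with $n+2$ variables. To evaluate a statement, compute the extensions of its terms, compose relations for a chain, and count successors for a cardinality bound. \qed
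\end{proof}

Fix an input, consisting of $\KB$ and a two-sorted sentence $Q$. We may assume that $\KB$ mentions an individual name and a constant. The \emph{data predicates} are the formulae $d(u)$ for all data types, and $f(u)$ and $u=e$ for the facets and constants in the input. A \emph{region} is a conjunction that contains, for each data predicate, either it or its negation. The region in which all are negated is \emph{outer}, and the others are \emph{inner}. An inner region $\rho$ defines the same set $\rho^\D\subseteq\Delta_0$ in all interpretations. The outer region can have any size.

\begin{definition}
The map $\D$ is \emph{effective} if it is decidable, given $t$ and $n$, whether $|t^\D\cap\Delta_0|\leq n$. It is \emph{tame} if, given finitely many facets and constants, one can list in polynomial time the nonempty inner regions, each with its size in binary or the indication that it is infinite.
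\end{definition}

Tame maps are effective. Booleans, integers, and rationals, with facets that compare a number with a constant, give a tame map. Effectiveness cannot be dispensed with, since the statement
\[
\textstyle\top\sqsubseteq{\leq_n}(T\sqcup\neg T).\big(t\sqcap\bigsqcup_d d\big)
\]
has a model exactly when $|t^\D\cap\Delta_0|\leq n$. Thus $\D$ is effective whenever consistency, and a fortiori CQA, is decidable under the above semantics.

Let $\Gamma$ consist of those sentences ``at least $n$ values satisfy $\rho$'' and ``at most $n$ values satisfy $\rho$'', for inner $\rho$, that are true of $\rho^\D$. If $\D$ is effective, $\Gamma$ is decidable uniformly in the input. A \emph{weak model} of $\KB\wedge Q$ is any two-sorted structure satisfying $\Gamma$, $\KB$, and $Q$. Every model is a weak model. Conversely, a weak model in which each inner region $\rho$ has the cardinality of $\rho^\D$ is isomorphic to a model: rename its values region by region.

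Finally, let $J$ be a set of individuals and $\alpha$ a tuple of elements of a structure. The \emph{colour} of a value $u$ over $(J,\alpha)$ consists of its region, the set of pairs $(x,T)$ such that $x\in J$ and $T(x,u)$, and the set of positions of $\alpha$ at which $u$ occurs.

\section{First-Order Query Answering for $\DL$}

A \emph{query} is a formula $Q=\mathsf{Q}_1z_1\ldots\mathsf{Q}_kz_k\,\varphi$. Its \emph{prefix} $\mathsf{Q}_1\ldots\mathsf{Q}_k$ is a word over $\{\Aa,\Ea,\Ad,\Ed\}$, and $\varphi$ is built with $\neg,\wedge,\vee$ from atoms
\[
C(w),\qquad R(w,w'),\qquad P(w,u),\qquad t(u),\qquad w=w',\qquad u=u'.
\]
Here $w,w'$ are individual variables or names, and $u,u'$ are data variables or constants. As in \cite{HOCQA}, free variables may also stand for concept or role names. Let $\sigma$ replace the free variables of $Q$ by names and constants. Following \cite{CQA}, we call $\sigma$ a \emph{solution} if some model of $\KB$ satisfies $Q\sigma$. It is a \emph{certain answer} if all models of $\KB$ do.

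The \emph{query answering problem} asks, given $\KB$, $Q$, and $\sigma$, whether $\sigma$ is a solution. An algorithm for it also computes the answer set over the names in the input, since there are finitely many candidates. CQA and HOCQA are the case in which $k=0$ and $\varphi$ is a conjunction of literals. From now on we apply $\sigma$ in advance, so that $Q$ is a sentence and the question is whether $\KB\wedge Q$ has a model.

Call a prefix \emph{admissible} if it contains none of
\[
\text{(U1)}\ \Aa\Ea,\quad \text{(U2)}\ \Ad\Ea\Aa\Ed,\quad \text{(U3)}\ \Ad\Ea\Ed\Aa,\quad \text{(U4)}\ \Ad\Ed\Ea\Aa
\]
as a not necessarily contiguous subsequence.

\begin{lemma}\label{lem:prefix}
A prefix is admissible if and only if it belongs to one of
\begin{align*}
\Pf_1&=\{\Ea,\Ed\}^*\,\{\Aa,\Ad,\Ed\}^*,\\
\Pf_2&=\{\Ea,\Ed\}^*\,\{\Ad,\Ea\}^*\,\{\Aa,\Ad\}^*,\\
\Pf_3&=\{\Ea,\Ed,\Ad\}^*.
\end{align*}
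\end{lemma}

\begin{proof}
The three classes are closed under subsequences and contain none of (U1)--(U4). Conversely, take a prefix that lies outside the three classes and avoids (U1), so that every $\Ea$ precedes every $\Aa$. Since it is not in $\Pf_1$, its first universal quantifier is followed by some $\Ea$, and hence is $\Ad$. Since it is not in $\Pf_3$, some $\Aa$ follows that $\Ea$. Since it is not in $\Pf_2$, some $\Ed$ follows the first $\Ad$. The position of this $\Ed$ yields (U2), (U3), or (U4). \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\D$ be an effective data type map with at least one constant.
\begin{itemize}
\item[(a)] Query answering over $\DL$-knowledge bases is decidable for the class of all queries with an admissible prefix.
\item[(b)] It is undecidable for the queries with any one fixed inadmissible prefix.
\end{itemize}
The same holds for certain answers, with $\forall$ and $\exists$ exchanged in \emph{(U1)--(U4)}.
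\end{theorem}

Before the formal proof, here is its plan. The absence of a weak model is semi-decidable, so for (a) it suffices to extract from each weak model a finite, checkable certificate from which a model can be built. For $\Pf_1$ finitely many individuals suffice, and the certificate records how many values have each colour. For $\Pf_2$ it is a finite piece of a model generated by indiscernible values. For $\Pf_3$ we redefine the concrete roles so that every existential data witness is either a value already played or a member of a fixed finite set. This reduces $\Pf_3$ to $\Pf_2$. For (b), each forbidden pattern produces an infinite path, whose square can be tiled using role chains.

In the next three subsections we assume $k\geq2$, adding vacuous leading existential quantifiers if necessary.

\subsection{The class $\Pf_1$}

Replace the variables of the maximal leading existential block of $Q$ by fresh symbols, called \emph{parameters}. The remaining sentence $Q'$ has no $\Ea$. In this subsection, colours are taken over all individuals and the tuple of parameters. Thus, for a sentence of kind (B), the truth of $\beta(x,u)$ depends only on $x$ and the colour of $u$. A colour is \emph{free} if it has at least $k$ values, and $\beta(x,u)$ is false for these values $u$, for all individuals $x$ and all sentences of kind (B) in $\KB$.

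A \emph{1-certificate} is a finite structure $\N$ satisfying $\KB\wedge Q'$ such that, for every inner region $\rho$, either $|\rho^\N|=|\rho^\D|$, or $|\rho^\N|<|\rho^\D|$ and $\rho$ contains a free colour.

\begin{lemma}\label{lem:one}
Let $Q$ have its prefix in $\Pf_1$. If $\KB\wedge Q$ has a weak model, it has a 1-certificate. If it has a 1-certificate, it has a model. For tame $\D$, the certificate can be chosen with polynomially many individuals and exponentially many values.
\end{lemma}

\begin{proof}
Changing the size of a colour from one cardinal $\geq k$ to another does not affect $Q'$. Indeed, in the $k$-round Ehrenfeucht--Fra\"{\i}ss\'e game it suffices to copy individuals and to respect colours and equalities between values. Such a colour contains no constant or parameter, since $k\geq2$.

Given a weak model, interpret the parameters so that $Q'$ holds, and delete all individuals not denoted by a name or parameter. This preserves $\KB$, which is universal, and $Q'$, which has no $\Ea$. There are now finitely many colours. Each infinite region therefore contains an infinite colour, and this colour is free because the bounds in (B) are finite. In the outer region and in all infinite regions, cut every colour with more than $k$ values down to $k$ values. The result is a 1-certificate. There are exponentially many colours and, for tame $\D$, the finite inner regions have exponential total size.

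Conversely, in a 1-certificate enlarge a free colour of each deficient region $\rho$ until the region has the cardinality of $\rho^\D$. This affects neither $Q'$, nor the sentences of kind (A), nor the sets counted in (B). \qed
\end{proof}

\subsection{The class $\Pf_2$}

Skolemize $Q$. The leading existential variables become parameters. Every other existential variable becomes a function of at most $k$ data arguments whose values are individuals. We treat individual names and individual parameters as such functions of arity $0$; terms cannot be nested. Together with $\KB$ we obtain a finite set $\Theta$ of universal sentences. Let $s\geq3$ bound the number of variables in each of them, and put $\ell=ks$.

Consider a finite structure $\N$ satisfying $\Theta$, a set $O$ of inner regions, and a partition of the values of $\N$ into sets $F$ and $L_\rho$, for $\rho\in O$. We require that $F$ contain the constants and data parameters, and that $L_\rho$ be a linearly ordered set of $\ell$ values of region $\rho$. A \emph{placement} of a set of values outside $F$ sends its members of region $\rho$ into $L_\rho$ in a strictly increasing way, for each $\rho$. It is extended by the identity on $F$. A \emph{ground atom} is an atomic formula whose arguments are values or terms $g(\bar u)$, with $\bar u$ a tuple of values. It mentions at most $2k$ values. These data form a \emph{2-certificate} if
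\begin{itemize}
\item[(i)] $|F\cap\rho^\N|=|\rho^\D|$ for inner $\rho\notin O$, and $|F\cap\rho^\N|\leq|\rho^\D|$ for $\rho\in O$;
\item[(ii)] each ground atom keeps its truth value under every placement of the values outside $F$ that it mentions.
\end{itemize}

\begin{lemma}\label{lem:two}
Let $Q$ have its prefix in $\Pf_2$. If $\KB\wedge Q$ has a weak model, it has a 2-certificate. If it has a 2-certificate, it has a model. For tame $\D$, the certificate can be chosen of exponential size.
\end{lemma}

\begin{proof}
Expand a weak model to satisfy $\Theta$. Let $O$ be the set of infinite inner regions, and let $F$ consist of the data parameters and all values in finite inner regions. For $\rho\in O$ choose distinct values $u_{\rho,0},u_{\rho,1},\ldots$ of region $\rho$ outside $F$. Label each set $\{i_1<\dots<i_{2k}\}\subseteq\Nat$ by the atomic type over $F$ of the tuple $(u_{\rho,i_j})_{\rho\in O,\,j\leq2k}$. There are finitely many labels, so by Ramsey's theorem all $2k$-subsets of some infinite $H\subseteq\Nat$ have the same label.

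Choose successive disjoint blocks $H_\rho\subseteq H$ of $\ell$ indices, and put $L_\rho=\{u_{\rho,i}:i\in H_\rho\}$. Let $\N$ be the substructure generated by $F$ and the sets $L_\rho$. It satisfies $\Theta$ and (i). A placement of at most $2k$ values induces an increasing map on their indices. Padding its domain and range to size $2k$ with the same indices of $H$, taken above all blocks, gives (ii). If $\N$ has $v$ values, it has at most $v^k$ individuals per function symbol. For tame $\D$, both $v$ and $v^k$ are exponential in the input.

Conversely, take a 2-certificate. For $\rho\in O$ choose a linearly ordered set $L'_\rho$ of new values, assigned to region $\rho$, such that $|F\cap\rho^\N|+|L'_\rho|=|\rho^\D|$. Let $\Delta$ be the union of $F$ and these sets. Every set of at most $\ell$ new values has a placement into $\N$. Declare a ground atom over $\Delta$ true if its image under a placement of its new values is true in $\N$. By (ii), the choice of placement does not matter.

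Equality between terms, so defined, is a congruence. Indeed, each instance of an equality axiom mentions at most $3k\leq\ell$ values, so a single placement turns it into a true instance in $\N$. Take as individuals the classes of the terms $g(\bar u)$ over $\Delta$. An instance of a sentence of $\Theta$ mentions at most $ks=\ell$ new values, and so it holds for the same reason. By (i) and the choice of the $L'_\rho$, every inner region has the correct cardinality. \qed
\end{proof}

\subsection{The class $\Pf_3$}

For $N\geq1$, form $Q^{[N]}$ as follows. Replace each subformula $\Ed z_i\,\psi$ of $Q$ by $\bigvee_c\psi[z_i/c]$, where $c$ ranges over fresh data variables $c_1,\ldots,c_N$ and the universal variables $z_h$ with $h<i$. Then put $\Ed c_1\ldots\Ed c_N$ in front. The sentence $Q^{[N]}$ implies $Q$. If the prefix of $Q$ is in $\Pf_3$, then $Q^{[N]}$ has a prenex form with prefix in $(\Ed)^N\{\Ad,\Ea\}^*\subseteq\Pf_2$.

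We need some standard model theory \cite{Hodges}. The \emph{algebraic closure} $\acl(X)$ is the union of the finite sets definable with parameters from $X$. It is a closure operator, and $\acl(X)$ is countable for finite $X$. Every structure has an $\aleph_1$-saturated, strongly $\aleph_1$-homogeneous elementary extension. In such a structure:
\begin{itemize}
\item[(M1)] a cover of a sort by sets definable over one countable set of parameters has a finite subcover;
\item[(M2)] for finite $X$, each element outside $\acl(X)$ has an infinite orbit under the automorphisms fixing $X$ pointwise.
\end{itemize}
We also use Neumann's separation lemma \cite{Neumann}: if a group acts on a set and all elements of a finite set $Z$ have infinite orbits, then for every finite set $Y$ some translate of $Z$ is disjoint from $Y$.

\begin{lemma}\label{lem:three}
Let $Q$ have its prefix in $\Pf_3$. If $\KB\wedge Q$ has a weak model, then so does $\KB\wedge Q^{[N]}$ for some $N$.
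\end{lemma}

\begin{proof}
Let $\M$ be a weak model satisfying (M1) and (M2). An assignment $\alpha$ to $z_1,\ldots,z_j$ is \emph{winning} if it satisfies $\mathsf{Q}_{j+1}z_{j+1}\ldots\mathsf{Q}_kz_k\,\varphi$ in $\M$.

\smallskip\noindent\emph{Step 1: a finite tree.}
We show that every winning $\alpha$ labels the root of a finite tree with the following properties.
\begin{itemize}
\item[(T1)] Each node $\nu$ carries a winning tuple $\alpha_\nu$ and a finite set $K_\nu\subseteq\acl(\alpha_\nu)$ of individuals, containing the named individuals and those in $\alpha_\nu$. The leaves are the nodes whose tuple has length $k$.
\item[(T2)] If $\mu$ is a child of $\nu$, then $\alpha_\mu$ extends $\alpha_\nu$ by one entry $b_\mu$, and the set $J_\mu=K_\mu\cap\acl(\alpha_\nu)$ is contained in $K_\nu$.
\item[(T3)] If the next quantifier at $\nu$ is existential, then $\nu$ has one child. If it is $\Ad$, then every value has the same colour as $b_\mu$ over $(J_\mu,\alpha_\nu)$, for some child $\mu$.
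\end{itemize}
Note that $J_\mu$ contains the named individuals and those in $\alpha_\nu$.

We use downward induction on the length of $\alpha$. For length $k$, take one node with the least set allowed by (T1). If the next quantifier is existential, choose a winning extension of $\alpha$, attach its tree, with root $\mu$, below a new root $\nu$, and put $K_\nu=J_\mu$.

Suppose the next quantifier is $\Ad$. For every value $u$ the tuple $\alpha u$ is winning, so it has a tree, with root $\mu(u)$. Put $J_{\mu(u)}=K_{\mu(u)}\cap\acl(\alpha)$. The set of values having the colour of $u$ over $(J_{\mu(u)},\alpha)$ contains $u$ and is definable over $\acl(\alpha)$. By (M1), finitely many of these sets cover all values. Attach the corresponding trees below a new root $\nu$, and let $K_\nu$ be the union of the corresponding sets $J_{\mu(u)}$. This completes the induction.

Fix such a tree for the empty tuple. Let $F$ be a nonempty finite set of values containing all values that occur in its tuples.

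\smallskip\noindent\emph{Step 2: disjoint copies.}
Let $\mu$ be a child of $\nu$. The elements of $K_\mu\setminus J_\mu$ lie outside $\acl(\alpha_\nu)$, which contains $\acl(J_\mu)$. By (M2) and repeated use of Neumann's lemma, there are automorphisms $h_{\mu,i}$, for $i\in\Nat$, that fix $J_\mu$ pointwise and for which the sets $h_{\mu,i}(K_\mu\setminus J_\mu)$ are pairwise disjoint.

Replace $\M$ by a countable elementary substructure that contains all $\alpha_\nu$, all $K_\nu$, and $F$, and is closed under the maps $h_{\mu,i}$ and their inverses. These maps remain automorphisms, and (T1)--(T3) remain true. Let $\Delta$ be the set of values of $\M$.

\smallskip\noindent\emph{Step 3: new concrete roles.}
A \emph{history} is a sequence $p$ of length at most $k$ whose $i$-th entry belongs to $\Delta$ if $\mathsf{Q}_i=\Ad$ and is the symbol $*$ otherwise. List the histories in a sequence of type at most $\omega$, each after its proper prefixes. In this order, we assign to each $p$ a node $\nu_p$ of depth $|p|$, an automorphism $g_p$ of $\M$, and a region-preserving permutation $\pi_p$ of $\Delta$. We call $g_p(K_{\nu_p})$ the \emph{bag} of $p$.

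The empty history receives the root and the two identity maps. Let $q$ extend $p$ by one entry, and write $\nu=\nu_p$. If that entry is $*$, let $\mu$ be the child of $\nu$ and let $\tau$ be the identity. If it is a value $v$, use (T3) to choose a child $\mu$ such that $b_\mu$ and $\pi_p^{-1}(v)$ have the same colour over $(J_\mu,\alpha_\nu)$. Let $\tau$ exchange these two values and fix all others. In both cases put
\[
\nu_q=\mu,\qquad \pi_q=\pi_p\circ\tau,\qquad g_q=g_p\circ h_{\mu,i},
\]
where $i$ is chosen so that $g_q(K_\mu\setminus J_\mu)$ misses all earlier bags. Such an $i$ exists by Step~2, since the union of the earlier bags is finite.

Define a structure $\M'$ as follows. Its individuals are the members of the bags. Its values, data predicates, names, concepts, and abstract roles are inherited from $\M$. Its concrete roles are given by
\begin{equation}\label{eq:new}
T^{\M'}\big(g_p(x),\pi_p(u)\big)\iff T^{\M}(x,u)
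\qquad (x\in K_{\nu_p},\ u\in\Delta).
\end{equation}
We check that the prescriptions for different histories agree. With $p,q,\mu,\tau$ as above, a member of the bag of $q$ either belongs to no earlier bag or is $g_q(x)$ with $x\in J_\mu$. In the latter case $x\in K_{\nu_p}$ by (T2), and $g_q(x)=g_p(x)$. Moreover $T^\M(x,u)\Leftrightarrow T^\M(x,\tau(u))$ for all $u$, because $\tau$ preserves colours over $(J_\mu,\alpha_{\nu_p})$. So $q$ prescribes for this individual exactly what $p$ does. By induction along the list, $\M'$ is well defined.

\smallskip\noindent\emph{Step 4: the knowledge base.}
The structure $\M'$ satisfies $\Gamma$, because its data predicates are those of $\M$. Each $\pi_p$ preserves regions and hence fixes the constants. Therefore, by \eqref{eq:new}, the pair $(g_p,\pi_p)$ embeds into $\M'$ the substructure of $\M$ with individuals $K_{\nu_p}$ and values $\Delta$. Since $\pi_p$ is a bijection, the set counted by a sentence of kind (B) at $g_p(x)$ in $\M'$ has the same size as the set counted at $x$ in $\M$. Hence these sentences hold in $\M'$.

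For $x\in K_{\nu_p}$ and a constant $e$ we have
\[
T^{\M'}(g_p(x),e)\iff T^\M(x,e)\iff T^\M(g_p(x),e).
\]
Thus the individuals of $\M'$, together with the constants, induce the same substructure in $\M'$ as in $\M$. The sentences of kind (A) therefore hold in $\M'$ as well.

\smallskip\noindent\emph{Step 5: the query.}
Let $\gamma_p$ be the image of $\alpha_{\nu_p}$ under $(g_p,\pi_p)$. If $q$ extends $p$ by one entry, then $\gamma_q$ extends $\gamma_p$, because $h_{\mu,i}$ fixes the individuals of $\alpha_{\nu_p}$ and $\tau$ fixes its values. If the new entry of $q$ is a value $v$, the new entry of $\gamma_q$ is $\pi_p(\tau(b_\mu))=v$. So the tuples $\gamma_p$ form a strategy that responds to all choices for the universal variables. For $|p|=k$, the tuple $\gamma_p$ satisfies $\varphi$ in $\M'$, since $(g_p,\pi_p)$ is an embedding.

It remains to locate the data witnesses. At a universal step with value $v$ we have $b_\mu\in F$, so $\tau(F)\subseteq F\cup\{\pi_p^{-1}(v)\}$ and $\pi_q(F)\subseteq\pi_p(F)\cup\{v\}$. At an existential step $\pi_q=\pi_p$. By induction, every member of $\pi_q(F)$ belongs to $F$ or is an entry of $q$. The witness that the strategy chooses for a quantifier $\Ed$ is $\pi_q(b_\mu)\in\pi_q(F)$. Hence it lies in $F$ or is the value of an earlier universal variable. Letting $c_1,\ldots,c_N$ enumerate $F$, we conclude that $\M'\models Q^{[N]}$. \qed
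\end{proof}

\subsection{Tilings and the proof of the theorem}

A \emph{tile system} consists of a finite set $W$, relations $H,V\subseteq W^2$, and a tile $\theta_0\in W$. A tiling of $[0,m]^2$ assigns tiles to the integer points so that $\theta_0$ is at the origin, the tiles at $(i,j),(i,j+1)$ are related by $H$, and those at $(i,j),(i+1,j)$ are related by $V$. For $m=\infty$ the square is $\Nat^2$. We use the standard encoding of computations \cite{BGG,Boas}. From a nondeterministic Turing machine and an input it produces, in polynomial time, a tile system that tiles $\Nat^2$ if there is an infinite run, and that tiles $[0,m]^2$ only if there is a run of at least $\lfloor m/4\rfloor$ steps.

Fix an individual name $o$ and an abstract role name $S$. For $m\in\Nat\cup\{\infty\}$, call a pair $(\KB,Q)$ an \emph{$m$-generator} if
\begin{itemize}
\item[-] every model has an $S$-walk $o=x_0,x_1,\ldots$ with $m$ edges, and
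\item[-] some model has $\Delta^\I=\Nat$, with $o$ denoting $0$ and $S$ the successor relation.
\end{itemize}

\begin{lemma}\label{lem:tile}
Given an $m$-generator $(\KB,Q)$ and a tile system, one can extend $\KB$ in polynomial time to $\KB'$ so that $\KB'\wedge Q$ has a model if $\Nat^2$ can be tiled, and has none if $[0,m]^2$ cannot be tiled.
\end{lemma}

\begin{proof}
With fresh role names $R_\theta$, add $U\sqsubseteq\bigsqcup_{\theta\in W}R_\theta$, the assertion $(o,o):R_{\theta_0}$, and
\[
R_\theta\,S\sqsubseteq\neg R_{\theta'}\ \text{ for }(\theta,\theta')\notin H,\qquad
S^-R_\theta\sqsubseteq\neg R_{\theta'}\ \text{ for }(\theta,\theta')\notin V.
\]
A tiling of $\Nat^2$ interprets the new roles in the model over $\Nat$. Conversely, in any model we tile $[0,m]^2$ by putting at $(i,j)$ some $\theta$ with $R_\theta(x_i,x_j)$, choosing $\theta_0$ at the origin. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
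(a) By Lemma~\ref{lem:prefix}, the prefix lies in some $\Pf_i$. Run two searches in parallel. The first looks for a first-order refutation of $\Gamma\cup\KB\cup\{Q\}$. The second looks for an $i$-certificate if $i\leq2$, and for a number $N$ and a 2-certificate for $\KB\wedge Q^{[N]}$ if $i=3$. Certificates can be recognized because $\D$ is effective. If there is no weak model, the first search succeeds by the completeness theorem. If there is one, the second succeeds by Lemmas~\ref{lem:one}--\ref{lem:three}. Success of the first search excludes a model. Success of the second yields one, by Lemmas~\ref{lem:one} and~\ref{lem:two} and the fact that $Q^{[N]}$ implies $Q$.

(b) Vacuous quantifiers may be inserted anywhere. By Lemma~\ref{lem:tile} and the undecidability of the halting problem, it therefore suffices to give an $\infty$-generator for each of the four patterns. Let $\KB=\{(o,e):T\}$, and take
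\begin{align*}
\text{(U1)}\quad&\Aa x\,\Ea y\ S(x,y),\\
\text{(U2)}\quad&\Ad u\,\Ea x\,\Aa y\,\Ed v\ \big(T(y,v)\wedge(T(y,u)\to S(y,x))\big),\\
\text{(U3)}\quad&\Ad u\,\Ea x\,\Ed v\,\Aa y\ \big(T(x,v)\wedge(T(y,u)\to S(y,x))\big).
\end{align*}
For (U4), exchange the two existential quantifiers in the last sentence. The first sentence gives an infinite walk directly. The others imply that every individual with a $T$-value has an $S$-successor with a $T$-value, and $o$ has a $T$-value.

For the model over $\Nat$, take distinct values $u_0=e^\D,u_1,u_2,\ldots$, enlarging $\Delta_\D$ if necessary, and let $T=\{(n,u_n):n\in\Nat\}$. Choose $x=n+1$ when $u=u_n$, and $x=0$ for all other $u$. Choose $v=u_y$ in (U2), and $v=u_x$ in (U3) and (U4).

Finally, $\sigma$ is a certain answer to $Q$ exactly when it is not a solution of $\neg Q$. Negation exchanges $\forall$ and $\exists$ in the prefix. \qed
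\end{proof}

The proof of Lemma~\ref{lem:three} uses the fact that no statement compares the unnamed values of two individuals. Rules and key constraints can make such comparisons, and allowing them removes exactly the third class.

\begin{corollary}\label{cor:rules}
Let $\D$ be effective, and allow knowledge bases to contain arbitrary universal sentences over the query atoms. Then query answering is decidable for $\Pf_1\cup\Pf_2$ and undecidable for each other prefix.
\end{corollary}

\begin{proof}
The classes $\Pf_1$ and $\Pf_2$ are closed under appending universal quantifiers, so the additional sentences can be moved into the query. By Theorem~\ref{thm:main}, it remains to treat a prefix in $\Pf_3\setminus(\Pf_1\cup\Pf_2)$. Its first $\Ad$ is followed by both an $\Ea$ and an $\Ed$. Take the assertion $(o,e):T$, the rule $T(y,u)\wedge T'(x,u)\to S(y,x)$, and the query $\Ad u\,\Ea x\,\Ed v\,(T'(x,u)\wedge T(x,v))$, with its existential quantifiers in either order. These form an $\infty$-generator as before. In the model over $\Nat$, let $T'$ relate $n+1$ to $u_n$, and $0$ to all remaining values. \qed
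\end{proof}

\section{Complexity of the Decidable Classes}

\begin{theorem}\label{thm:complexity}
(a) For tame $\D$, query answering is \emph{NEXPTIME}-complete for each of $\Pf_1$ and $\Pf_2$. (b) For effective $\D$, query answering for $\Pf_3$ is decidable but not primitive recursive.
\end{theorem}

For lower bounds we let accepting computations loop forever. By Lemma~\ref{lem:tile}, polynomial-time constructible $m(n)$-generators then give a reduction from any nondeterministic machine that stops within fewer than $\lfloor m(n)/4\rfloor$ steps, where $n$ is polynomial in the length of the input.

\begin{proof}
(a) Guess a certificate of exponential size, as provided by Lemmas~\ref{lem:one} and~\ref{lem:two}. The knowledge base is checked by Lemma~\ref{lem:nf}, and the conditions on regions by tameness. The query and condition (ii) are checked by running through $|\N|^{O(k)}$ tuples. All of this takes exponential time.

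For the hardness of $\Pf_1$, recall that satisfiability of monadic relational sentences without equality is NEXPTIME-complete \cite{Lewis}. Read the variables as data variables and the $i$-th predicate as $T_i(o,\cdot)$. A satisfiable sentence of this kind has models of all infinite cardinalities, and hence one whose domain includes $\Delta_0$. So the translation preserves satisfiability in both directions.

For $\Pf_2$, take concept names $G,A_1,\ldots,A_n$ and read the $A_i$ as the bits of a number. Let $\mathit{Succ}$ be the role term
\[
\bigsqcup_{i=1}^n\Big(\big((\neg A_i\sqcap A_{i-1}\sqcap\dots\sqcap A_1)\times(A_i\sqcap\neg A_{i-1}\sqcap\dots\sqcap\neg A_1)\big)\sqcap Z_{i+1}\sqcap\dots\sqcap Z_n\Big),
\]
where $Z_h=(A_h\times A_h)\sqcup(\neg A_h\times\neg A_h)$. It relates individuals with consecutive numbers. Take the statements $o:G\sqcap\neg A_1\sqcap\dots\sqcap\neg A_n$ and $(G\times G)\sqcap\mathit{Succ}\sqsubseteq S$, and the query
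\[
\Ed v\,\Ad u_1\ldots\Ad u_n\,\Ea x\ \Big(v\neq e\wedge G(x)\wedge\bigwedge_{i=1}^n(A_i(x)\leftrightarrow u_i=e)\Big).
\]
The query forces every $n$-bit number to occur in $G$. Over $\Nat$ we may take $G=[0,2^n-1]$ with the usual bits. So this is a $(2^n-1)$-generator, and NEXPTIME-hardness follows.

\smallskip
(b) Decidability is part of Theorem~\ref{thm:main}. Put $f_0(n)=n+1$ and $f_{j+1}(n)=f_j^{\,n}(n)$, where the exponent denotes iteration. The function $j\mapsto f_j(j)$ eventually exceeds every primitive recursive function. We construct $f_j(j)$-generators with prefix in $\Pf_3$.

The knowledge base is the same for all $j$:
\begin{gather*}
\fun(S),\qquad \exists L.\{o\}\sqsubseteq\{o\},\qquad (L\sqcap\neg id(\top))\,S^-\sqsubseteq L,\\
E_1E_1^-\sqsubseteq G_1,\qquad E_2E_2^-\sqsubseteq G_2,\qquad G_1\sqcap G_2\sqsubseteq id(\top),\qquad \fun(E_3).
\end{gather*}
By the first line and induction on $n$, if $o=x_0,\ldots,x_n$ is an $S$-walk and $L(z,x_n)$ holds, then $z\in\{x_0,\ldots,x_n\}$. By the second line, the formula
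\[
\entry(w,i,z)=\Ea c\,\big(E_1(c,w)\wedge E_2(c,i)\wedge E_3(c,z)\big)
\]
holds for at most one $z$, given $w$ and $i$. With a concrete role name $B$, define
\begin{align*}
\Phi_0(x,y)={}&S(x,y)\wedge\Ad u\,(B(x,u)\to B(y,u))\wedge\Ed u\,(B(y,u)\wedge\neg B(x,u)),\\
\Phi_{j+1}(x,y)={}&\Ea w\,\big(\entry(w,o,x)\wedge\entry(w,x,y)\wedge\Ad u\,(B(x,u)\to\Psi_j(w,x,u))\big),\\
\Psi_j(w,x,u)={}&\Ea i\,\Ea i'\,\Ea z\,\Ea z'\,\big(L(i,x)\wedge S(i,i')\wedge\neg B(i,u)\wedge B(i',u)\\
&\qquad\qquad{}\wedge\entry(w,i,z)\wedge\entry(w,i',z')\wedge\Phi_j(z,z')\big).
\end{align*}
In a model of the knowledge base, call $x$ an \emph{$n$-numeral} if there are $o=x_0,\ldots,x_n=x$ with $\Phi_0(x_r,x_{r+1})$ for all $r<n$. We claim that if $x$ is an $n$-numeral and $\Phi_j(x,y)$ holds, then $y$ is an $f_j(n)$-numeral.

The case $j=0$ is immediate. Assume the claim for $j$, and let $w$ witness $\Phi_{j+1}(x,y)$. The sets of $B$-values of $x_0,\ldots,x_n$ are strictly increasing. Given $r<n$, choose a $B$-value $u$ of $x_{r+1}$ that is not a $B$-value of $x_r$. Then $B(x,u)$ holds, so there are witnesses $i,i',z,z'$ for $\Psi_j(w,x,u)$. From $L(i,x)$ and $\neg B(i,u)$ we get $i=x_h$ for some $h\leq r$. Functionality of $S$ gives $i'=x_{h+1}$, and then $B(i',u)$ forces $h=r$. Consequently, for each $r\leq n$ there is a unique $y_r$ with $\entry(w,x_r,y_r)$, and we have $y_0=x$, $y_n=y$, and $\Phi_j(y_r,y_{r+1})$ for $r<n$. Applying the induction hypothesis $n$ times shows that $y$ is an $f_j^{\,n}(n)$-numeral. This proves the claim.

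For $j\geq1$, let $Q_j$ be a prenex form of
\[
\Ea x_1\ldots\Ea x_j\,\Ea y\ \big(\Phi_0(o,x_1)\wedge\dots\wedge\Phi_0(x_{j-1},x_j)\wedge\Phi_j(x_j,y)\big).
\]
All individual quantifiers are existential and occur positively, so the prefix is in $\Pf_3$. The size is polynomial in $j$, since $\Phi_{j+1}$ contains one copy of $\Phi_j$. By the claim, every model has an $S$-walk of length $f_j(j)$ from $o$.

For the model over $\Nat$, let $L$ be $\leq$. Choose distinct values $u_0,u_1,\ldots$, and let $B=\{(n,u_r):r<n\}$. Let $E_1,E_2$ be the two projections of a bijection $\Nat\to\Nat^2$, and let $G_h$ relate numbers with the same $h$-th projection. Fix an enumeration of all finite sequences of numbers. Let $E_3$ send the code of $(w,i)$ to entry $i$ of sequence $w$, if that entry exists, counting entries from $0$. The knowledge base is satisfied. By induction on $j$, $\Phi_j(n,f_j(n))$ holds for all $n$: in the inductive step, let $w$ be the index of $(f_j^{\,r}(n))_{0\leq r\leq n}$, and respond to $u=u_r$ with $i=r$ and $i'=r+1$. Hence $Q_j$ holds.

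It follows that every language decidable in primitive recursive time reduces in polynomial time to query answering for $\Pf_3$. A primitive recursive time bound for this problem would then give a single such bound for all these languages, contradicting the time hierarchy theorem. \qed
\end{proof}

We finally return to queries without alternation, for which 1-certificates can be compressed. A query is \emph{existential} if its prefix is in $\{\Ea,\Ed\}^*$.

\begin{proposition}\label{prop:low}
Let $\D$ be tame.
\begin{itemize}
\item[(a)] Query answering is \emph{NP}-complete for existential queries, and also for CQA and HOCQA.
\item[(b)] Deciding certain answers is $\Pi_2^p$-complete for existential queries in which no equality between two quantified data variables occurs negatively. Hardness holds for existentially quantified conjunctions of atoms.
\end{itemize}
\end{proposition}

\begin{proof}
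After negating the query in (b), both upper bounds concern a sentence $\exists^*\forall^*\varphi$ in which equalities between two universal data variables occur only negatively. If it has a model together with $\KB$, take the 1-certificate $\N$ of Lemma~\ref{lem:one}.

Associate a vector in $\{0,1\}^q$ with each colour of $\N$. It has one coordinate for each nonempty region and each data parameter, indicating whether the colour lies in that region or contains that parameter. It also has one coordinate for each individual $x$ and sentence of kind (B), indicating whether the colour satisfies $\beta(x,\cdot)$. The dimension $q$ is polynomial. By a theorem of Eisenbrand and Shmonin \cite{ES}, a nonnegative integer combination of vectors in $\{0,1\}^q$ is also such a combination of at most $2q\log_2(4q)$ of those vectors. Apply this to the combination whose coefficients are the sizes of the colours. Use the new coefficients as sizes, and in each infinite inner region add $k$ values of a free colour of $\N$. Call the result $\N'$.

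Each constant and data parameter still has a unique value, of unchanged colour. The sizes of the finite inner regions and the counts in (B) are unchanged as well. So $\N'$ satisfies $\KB$ and the conditions on regions. Now map each value of $\N'$ to a value of the same colour in $\N$. This preserves the truth value of each atom of $\varphi$, except that an equality between universal data variables may become true. Since such equalities occur only negatively, a counterexample to $\forall^*\varphi$ in $\N'$ would give one in $\N$. Thus $\N'$ is a 1-certificate.

The structure $\N'$ has a description of polynomial size, listing its abstract part, its colours, and their sizes in binary. From this description, $\KB$ and the conditions on regions can be checked in polynomial time. A counterexample to $\forall^*\varphi$ can be guessed by giving each value as a colour and a binary index. Hence satisfiability is in $\Sigma_2^p$, and in NP when there are no universal variables.

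For hardness in (a), use the query $C(a)$ for a Boolean concept $C$. For (b), take a formula $\forall\bar p\,\exists\bar r\,\psi$ with $\psi$ in 3-CNF. Use the statements $o_0\neq o_1$ and $a_p:\{o_0\}\sqcup\{o_1\}$, for $p$ in $\bar p$, together with $\fun(S_j)$ and $(c_\epsilon,o_{\epsilon_j}):S_j$, for $\epsilon\in\{0,1\}^3$ and $j=1,2,3$. Let $w_p$ be the name $a_p$, and let $w_r$ be a variable for $r$ in $\bar r$. For a clause $\gamma$ on the variables $z_1,z_2,z_3$, let $C_\gamma$ be the union of the nominals $\{c_\epsilon\}$ such that $\epsilon$ satisfies $\gamma$. The query is the existential closure of the conjunction, over all clauses, of $C_\gamma(y_\gamma)\wedge\bigwedge_j S_j(y_\gamma,w_{z_j})$. Each model determines an assignment to $\bar p$, and all assignments arise. The query holds in a model exactly when its assignment extends to one satisfying $\psi$. \qed
\end{proof}

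\section{Conclusions}

For effective data type maps, we have extended the decidability of query answering in $\DL$ from quantifier-free conjunctive queries to all first-order queries whose prefix avoids four patterns, and we have shown that no further prefix can be added. Two of the three decidable classes are NEXPTIME-complete for tame maps, and they remain decidable in the presence of universal rules. The third depends on the limited way in which $\DL$ constrains concrete roles, and it is not primitive recursive.

The exact complexity of the third class is left open, since the compactness argument in Lemma~\ref{lem:three} gives no explicit bound on $N$. Another open question is how the classification changes when queries may compare two data variables by an order.

\begin{thebibliography}{20}

\bibitem{ARS}
A.~Abadi, A.~Rabinovich, and M.~Sagiv, ``Decidable fragments of many-sorted logic,'' \emph{J. Symbolic Computation}, vol.~45, no.~2, pp. 153--172, 2010.

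\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich, \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{RR2015}
D.~Cantone, C.~Longo, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``Web ontology representation and reasoning via fragments of set theory,'' in \emph{Proc. RR 2015}, pp. 61--76. arXiv:1505.02075.

\bibitem{CanNic2013}
D.~Cantone and M.~Nicolosi-Asmundo, ``On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic,'' \emph{Fundamenta Informaticae}, vol. 124, no.~4, pp. 427--448, 2013.

\bibitem{CQA}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``Conjunctive query answering via a fragment of set theory (extended version),'' arXiv:1606.07337, 2016.

\bibitem{HOCQA}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``A set-theoretic approach to ABox reasoning services (extended version),'' arXiv:1702.03096, 2017.

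\bibitem{Optimized}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``An optimized KE-tableau-based system for reasoning in the description logic $\DL$ (extended version),'' arXiv:1804.11222, 2018.

\bibitem{Improved}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``An improved set-based reasoner for the description logic $\DL$,'' \emph{Fundamenta Informaticae}, vol. 178, pp. 315--346, 2021.

\bibitem{EM}
A.~Ehrenfeucht and A.~Mostowski, ``Models of axiomatic theories admitting automorphisms,'' \emph{Fundamenta Mathematicae}, vol.~43, pp. 50--68, 1956.

\bibitem{ES}
F.~Eisenbrand and G.~Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Operations Research Letters}, vol.~34, no.~5, pp. 564--568, 2006.

\bibitem{Boas}
P.~van Emde~Boas, ``The convenience of tilings,'' in \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997, pp. 331--363.

\bibitem{GRS}
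S.~Gaggl, S.~Rudolph, and L.~Schweizer, ``Fixed-domain reasoning for description logics,'' in \emph{Proc. DL 2016}, CEUR Workshop Proceedings, vol. 1577.

\bibitem{Hodges}
W.~Hodges, \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{KR}
V.~Kuncak and M.~Rinard, ``Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic,'' in \emph{Proc. CADE-21}, 2007, pp. 215--230.

\bibitem{Lewis}
H.~R. Lewis, ``Complexity results for classes of quantificational formulas,'' \emph{J. Computer and System Sciences}, vol.~21, no.~3, pp. 317--353, 1980.

\bibitem{MH}
B.~Motik and I.~Horrocks, ``OWL datatypes: Design and implementation,'' in \emph{Proc. ISWC 2008}, LNCS, vol. 5318, pp. 307--322.

\bibitem{NDFK}
T.~Nelson, D.~J. Dougherty, K.~Fisler, and S.~Krishnamurthi, ``On the finite model property in order-sorted logic,'' technical report, 2010.

\bibitem{Neumann}
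P.~M. Neumann, ``The structure of finitary permutation groups,'' \emph{Archiv der Mathematik}, vol.~27, pp. 3--17, 1976.

\bibitem{Ramsey}
F.~P. Ramsey, ``On a problem of formal logic,'' \emph{Proc. London Mathematical Society}, ser.~2, vol.~30, pp. 264--286, 1930.

\bibitem{Ressayre}
J.-P. Ressayre, ``Formal languages defined by the underlying structure of their words,'' \emph{J. Symbolic Logic}, vol.~53, no.~4, pp. 1009--1026, 1988.

\end{thebibliography}
\end{document}
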